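# Chaos and mode locking in the generalized TCP-RED dynamical model

Claude

*Autonomous unpublished manuscript*

## Abstract

When the fixed point of the discrete-time TCP-RED model loses stability, simulations show chaotic bands interrupted by stable cycles. In this paper we study which of the two behaviors occurs, and how often. We treat the continuous version of the model, with any beta drop law, when its middle branch (the core) is expanding. Let $w$ be the averaging weight and $\varepsilon$ the width of the core relative to the buffer. We assume $\varepsilon\le\kappa w$, where the constant $\kappa$ ensures this expansion.

For $\varepsilon\ge C_0w^2$, with $C_0$ a large constant, we prove an exact dichotomy for every position of the core. Either an explicit cycle attracts almost every orbit, or the dynamics is uniformly expanding. We then find the asymptotic proportion of chaotic positions as $w\to0$, uniformly for $e^{-1/w}\le\varepsilon\le\kappa w$. It does not depend on the drop law. It is a dilogarithmic function of $\varepsilon/w^2$, with a correction that sets in at $\varepsilon=w^3$. Thus, for small $w$, steepening the drop law first makes chaos prevalent and then makes it rare. Our criteria also account for the cycles of periods 7 and 3 observed by Amigó et al., and prove chaos on an explicit interval of loads in their scenario.

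## 1. Introduction

Random Early Detection (RED) controls congestion by dropping packets with a probability that grows with the average queue size [2]. Ranjan, Abed and La [3] described its interaction with TCP by an interval map with three branches, and found border-collision bifurcations and chaos. The outer branches are affine contractions, corresponding to a full and to an empty buffer. The drop law acts through the middle branch, whose domain is called the core.

Amigó, Duran, Giménez, Martínez-Bonastre and Valero [1] replaced the linear drop law by a beta distribution function and gave sufficient conditions for global stability. Algorithms based on their model appear in [4]. Outside the stable range, the bifurcation diagrams in [1] show orbits that seem to fill intervals. When the core becomes very narrow, however, they show stable cycles of periods 7 and 3 that avoid it altogether. This raises the question of what a typical orbit of an unstable RED router does. Chaos in the sense of Li and Yorke [5] does not answer it, since that is present even when a 3-cycle attracts almost every orbit.

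Several neighboring problems have been studied. A core of width zero gives the Nagumo–Sato map, or contracted rotation, whose cycles and devil's staircase are classical [6, 7, 8]. Aihara, Takabe and Toyoda [9] observed numerically that a steep sigmoid in place of the jump produces alternating periodic and chaotic responses. Related bifurcation structures, including cycles confined to the outer branches, are described in [10, 11], and a similar family arises in game dynamics [12]. Chaos without periodic windows in piecewise smooth maps was named robust chaos in [13]. Homburg [14] proved that a piecewise smooth interval map with nonvanishing derivative has an expanding iterate if it is not infinitely renormalizable and all its cycles are hyperbolic repelling. To our knowledge, these works do not determine how large the chaotic set of parameters is.

We determine its size for the continuous RED model with an expanding core. Let $w$ be the averaging weight, let $\varepsilon\le\kappa w$ be the relative width of the core, with $\kappa$ as in Section 2, and put $c=\varepsilon/w^2$. There are two main results.

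- If $c$ exceeds a constant, the dynamics is chaotic for **every** position of the core outside finitely many explicit intervals. On those intervals a cycle avoiding the core attracts almost every orbit (Theorem 7).
- As $w\to0$, uniformly for $e^{-1/w}\le\varepsilon\le\kappa w$, the proportion of chaotic positions is asymptotic to
$$
1-\frac6{\pi^2}\operatorname{Li}_2\Big(\frac1{1+c}\Big)+\frac{3c}{\pi^2}\Big[\log^2\Big(1+\frac1c\Big)-\Big(\log^+\frac wc\Big)^2\Big],
$$
where $\log^+=\max\{\log,0\}$ (Theorem 11).

The proofs compare the core with the steps of the Nagumo–Sato staircase. A step containing the core gives a cycle that avoids the core. A step contained in the core bounds the time between visits to it.

Section 2 presents the model and Section 3 its basic properties. Sections 4 and 5 deal with mode locking and chaos, and Section 6 applies the results to the data of [1]. The asymptotic law is proved in Section 7. Section 8 gives a version with the load as parameter, and Section 9 concludes.

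## 2. The generalized RED dynamical model

We follow the notation of [1]. There are $N$ users, the link has capacity $C$ and round-trip delay $d$, packets have size $M$, and the buffer has size $B$. Put
$$
A_1=\frac{NK}{\sqrt{p_{\max}}},\qquad A_2=\frac{Cd}M,\qquad \nu=\frac1{q_{\max}-q_{\min}},\qquad z(q)=\nu(q-q_{\min}),
$$
where $K$ is the TCP constant. The drop probability is $p_{\max}I_{\alpha,\beta}(z(q))$, where $I_{\alpha,\beta}$ is the beta distribution function. We assume $A_1<A_2$, so that the model is continuous. Then
$$
z_l=I_{\alpha,\beta}^{-1}\Big(\frac{A_1^2}{(A_2+B)^2}\Big),\qquad z_r=I_{\alpha,\beta}^{-1}\Big(\frac{A_1^2}{A_2^2}\Big)
$$
satisfy $0<z_l<z_r<1$. The average queue size evolves by $q\mapsto(1-w)q+wq^{\rm cur}$, where
$$
q^{\rm cur}=\begin{cases}B&\text{if }z(q)\le z_l,\\ A_1I_{\alpha,\beta}(z(q))^{-1/2}-A_2&\text{if }z_l<z(q)<z_r,\\ 0&\text{if }z(q)\ge z_r.\end{cases}
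$$
In the variable $x=q/B\in[0,1]$ the map becomes
$$
f(x)=\lambda x+w\,g\Big(\frac{x-\theta}\varepsilon\Big),\qquad \lambda=1-w, \tag{1}
$$
with $\theta=(q_{\min}+z_l/\nu)/B$ and $\varepsilon=(z_r-z_l)/(\nu B)$. The *profile* $g$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and
$$
g(t)=\frac1B\Big(A_1I_{\alpha,\beta}\big(z_l+t(z_r-z_l)\big)^{-1/2}-A_2\Big),\qquad 0\le t\le1 .
$$
It does not depend on $w,q_{\min},q_{\max}$. Tuning these three control parameters therefore amounts to tuning $w,\theta,\varepsilon$.

The only further property of the profile that we use is that it is $C^2$ on $[0,1]$ with $g'<0$ there. The *position* $\theta$ ranges over $[0,1-\varepsilon]$, and the *core* is
$$
J=(l,r)=(\theta,\theta+\varepsilon).
$$
Let $\gamma\le1\le\bar\gamma$ be the minimum and maximum of $|g'|$ on $[0,1]$, and set
$$
s=\frac{\gamma w}\varepsilon-\lambda,\qquad S=\frac{\bar\gamma w}\varepsilon-\lambda,\qquad c=\frac\varepsilon{w^2}.
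$$
Then $-S\le f'\le-s$ on $J$. If $S<1$, the map is a contraction and its fixed point is globally stable. **From now on we assume $s>1$ and $w\le1/2$.**

For the uniform results we fix $0<\kappa<\gamma/2$ and require
$$
\varepsilon\le\kappa w. \tag{H}
$$
This implies
$$
s\ge s_0:=\frac\gamma\kappa-1>1,\qquad \frac{\gamma}{2cw}\le s\le S\le\frac{\bar\gamma}{cw}. \tag{2}
$$
Under (H), constants in $O(\cdot)$ depend only on $\gamma,\bar\gamma,\kappa$. Lebesgue measure is denoted by $|\cdot|$, and Euler's function by $\phi$.

## 3. Basic properties

**Proposition 1.** *The interval $T=f(\bar J)=[\lambda r,\lambda l+w]$ is invariant, every orbit enters it, and $f$ is injective on $T\setminus J$.*

*Proof.* The map is decreasing on $\bar J$. Moreover, $x<f(x)\le f(l)$ for $x\le l$, and $f(r)\le f(x)<x$ for $x\ge r$. This gives invariance. An orbit starting at $x\le l$ increases until it exceeds $l$, and it then lies in $J\cup T$. The case $x\ge r$ is symmetric. Finally, the left part of $T\setminus J$ is mapped to points $\ge\lambda^2r+w$, and the right part to points $\le\lambda^2l+\lambda w$. ∎

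We use the following terms.

- $f$ is *periodic* if a single cycle attracts Lebesgue almost every point.
- $f$ is *locked* if it is periodic and that cycle is disjoint from $J$.
- $f$ is *chaotic* if $\inf|(f^k)'|>1$ for some $k$, the infimum being taken over the smooth branches of $f^k|_T$.

An interval map with finitely many $C^2$ branches, all uniformly expanding, has finitely many ergodic absolutely continuous invariant probability measures, and almost every orbit is distributed according to one of them [15, 16]. So a chaotic $f$ has this property, almost every orbit has a positive Lyapunov exponent, and $f$ is not periodic.

We next recall the Nagumo–Sato cycles. Their description is classical [6, 7, 8], and we include the short proofs. For a reduced fraction $m/n\in(0,1)$ and $j\in\mathbb Z$, put
$$
y_j=w^2\sum_{k\ge1}\lambda^{k-1}\Big\lfloor\frac{j+km}n\Big\rfloor .
$$
This sequence is strictly increasing. It satisfies $y_{j+n}=y_j+w$ and $y_{j-m}=\lambda y_j+w^2\lfloor j/n\rfloor$. Hence
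$$
\lambda y_j+w=y_{j-m+n}\quad(0\le j<m),\qquad \lambda y_j=y_{j-m}\quad(m\le j<n). \tag{3}
$$
We call $P_{m/n}=[y_{m-1},y_m]$ a *plateau of period $n$*. It depends only on $w$ and $m/n$. For the standard facts on Farey fractions used below, see [17].

**Proposition 2.**

**(a)** *The plateaus are pairwise disjoint, are ordered like their fractions, and have full measure in $[0,1]$. A plateau of period $n$ has length*
$$
\ell_n=\frac{w^2\lambda^{n-2}}{1-\lambda^n}\le\frac{2w}n .
$$

**(b)** *The distance between the plateaus of two Farey neighbors with denominators $n_1,n_2\ge2$ is $\ell_{n_2}\lambda^{n_1}/(1-\lambda^{n_1})$. This expression is symmetric in $n_1,n_2$.*

**(c)** *The complement of the plateaus of period at most $Q$ has measure*
$$
G(Q)\le\frac{(1+wQ)\lambda^{Q-1}}{1-\lambda^Q}.
$$

**(d)** *Either $\bar J$ is contained in a plateau, or $J$ contains a plateau.*

*Proof.* The function
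$$
\Theta(\rho)=w^2\sum_{k\ge2}\lambda^{k-2}\lfloor k\rho\rfloor
$$
is a strictly increasing pure jump function on $[0,1)$, with $\Theta(0)=0$ and $\Theta(1-)=1$. At $\rho=m/n$ it jumps from $y_{m-1}$ to $y_m$, by the amount $w^2\sum_{i\ge1}\lambda^{in-2}=\ell_n$. Together with $1-\lambda^n\ge nw\lambda^{n-1}$, this proves (a).

The fractions between two Farey neighbors have denominators $in_1+jn_2$, one for each coprime pair $i,j\ge1$. Their plateaus have total length $w^2\sum_{i,j\ge1}\lambda^{in_1+jn_2-2}$, where the sum now runs over all pairs. This gives (b).

Part (c) follows from $G(Q)=\sum_{n>Q}\phi(n)\ell_n$ and $\sum_{n>Q}n\lambda^n=(1+wQ)\lambda^{Q+1}/w^2$.

If $J$ meets only one plateau $P$, the open set $J\setminus P$ is null, hence empty. Otherwise $J$ meets two plateaus and contains all those between them. This proves (d). ∎

Fix $P=P_{m/n}$. The intervals $E_j=[y_{j-1},y_j]$, $1\le j<n$, tile
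$$
H=[y_0,y_{n-1}]=[\lambda y_m,\lambda y_{m-1}+w].
$$
Consequently $H\subset T$ if $\bar J\subset P$, and $T\subset H$ if $P\subset\bar J$. Relabel these intervals as
$$
D_k=E_{(k+1)m\bmod n},\qquad 0\le k\le n-2 .
$$
We call $D_k$ the *floor of height $k$*, so that $D_0=P$. Let $n_1$ and $n_2$ be the denominators of the left and right Farey parents of $m/n$. Thus $n=n_1+n_2$ and $mn_2\equiv-1\pmod n$.

**Proposition 3.**

**(a)** *We have $|D_k|=\lambda^{-k}\ell_n$. If $J$ meets $P$ and $k\ge1$, then $f$ coincides on $D_k\setminus J$ with the increasing affine bijection $D_k\to D_{k-1}$.*

**(b)** *If $i\ge1$ and $in_2<n$, then $E_{n-i}=D_{in_2-1}$.*

**(c)** *If $n_2\ge2$, then $E_{m+i}=D_{n-in_2}$ for the same values of $i$. If $n_2=1$, there is no floor to the right of $P$. If $n_1\ge2$, then $E_{m-1}=D_{n_2}$.*

*Proof.* By (3), the map $x\mapsto\lambda x+w$ sends $E_j$ onto $E_{j-m+n}$ for $j<m$, and $x\mapsto\lambda x$ sends $E_j$ onto $E_{j-m}$ for $j>m$. If $J$ meets $P$, these are the branches used by $f$ on $E_j\setminus J$. This proves (a).

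The rest follows from $mn_2\equiv-1$. In (c), note that the successive indices $m+i$ are nonzero modulo $n$, because the heights $n-in_2$ lie in $[1,n-2]$. Hence $m+i<n$. ∎

Thus an orbit in $H$ descends one floor per step, keeping its relative position in the floor, until it meets the core or reaches $P$. In estimates of derivatives and measures we discard the countably many points whose orbits hit $l$, $r$ or an endpoint of a floor.

## 4. Mode locking

Part (a) of the next theorem is the familiar description of the outer cycles, cf. [10]. Part (b) shows when they govern the observable dynamics.

**Theorem 4.**

**(a)** *The map $f$ has a cycle disjoint from $J$ if and only if $\bar J\subset P_{m/n}$ for some $m/n$. That cycle is then unique and equals $\{y_0,\dots,y_{n-1}\}$.*

**(b)** *If $\bar J\subsetneq P_{m/n}$ and $s\lambda^{n-2}>1$, then $f$ is locked. The inequality follows from the inclusion whenever $s>1+1/c$.*

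*Proof.* (a) Suppose that $\bar J$ lies in no plateau. Then $J$ contains one, $T\subset H$, and every orbit meets $J$ by Proposition 3(a).

Now let $\bar J\subset P=P_{m/n}$. By (3), the points $y_j$ form a cycle of $f$. For $0\le t\le l-y_{m-1}$, the point $y_j+t$ lies on the same side of $J$ as $y_j$. Therefore
$$
f^k(y_{m-1}+t)=f^k(y_{m-1})+\lambda^kt\qquad\text{for all }k.
$$
The interval $[r,y_m]$ is treated symmetrically. So $P\setminus J$ lies in the basin of the cycle, and so does $T\setminus H\subset f(P\setminus J)$. Every point of $H$ descends to $P$. Hence an orbit outside the basin visits $J$ infinitely often, which proves uniqueness.

(b) Each floor $D_k$ contains exactly one interval that descends onto $\bar J$. Since $H\subset f(\bar J)$, this interval has a preimage $J_k\subset\bar J$. The map $f^{k+1}:J_k\to\bar J$ is a $C^2$ diffeomorphism that expands by at least $s\lambda^k>1$. A point of $J$ outside the basin stays in $\bigcup_kJ_k$ under all iterates of this return map.

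The $J_k$ have disjoint interiors, and they omit a subinterval of $J$ because $\bar J\ne P$. By bounded distortion for expanding $C^2$ branches, every cylinder of the return map loses a fixed fraction of its length at the next return. So the points that stay forever form a null set. The preimages of this set are null as well.

Finally, $\varepsilon\le\ell_n$ gives $\lambda^{n-2}\ge c(1-\lambda^n)\ge c(1-\lambda^{n-2})$, that is, $\lambda^{n-2}\ge(1+1/c)^{-1}$. ∎

The positions for which $\bar J$ is a proper subset of a plateau form finitely many closed intervals, of total length
$$
\Lambda(w,\varepsilon)=\sum_{n\ge2}\phi(n)(\ell_n-\varepsilon)^+ . \tag{4}
$$
On a locked cycle the buffer is full in $m$ of every $n$ steps and empty in the others. Summing (3) shows that the mean of the cycle is $m/n$. Since $|H|<w$,
$$
|x-m/n|<w\qquad\text{for all }x\in P_{m/n}. \tag{5}
$$

## 5. Chaos

### 5.1 A sufficient condition

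Reversing the inclusion in Theorem 4(b) gives chaos.

**Theorem 5.** *If $P_{m/n}\subset\bar J$ and $s\lambda^{n-2}>1$, then $f$ is chaotic. More precisely, $|(f^{n-1})'|\ge s\lambda^{n-2}$ on $T$.*

*Proof.* We have $T\subset H$, and all heights are at most $n-2$. So one of the first $n-1$ points of an orbit in $T$ belongs to $J$. At that point $|f'|\ge s$, and at the others $|f'|\ge\lambda$. ∎

**Remark 6.** The conditions $P_{m/n}\subset J$ and $s\lambda^{n-2}>1$ are open in all the parameters of the model, so this chaos is robust.

One may also let the load change at every step, with $w$ fixed. If all the cores lie in one plateau, its cycle remains an exact solution. If they all contain one plateau and $\lambda^{n-2}\inf s>1$, all the maps preserve $H$. The same proof then shows that any composition of $n-1$ of them is expanding on $H$.

### 5.2 Absence of periodic windows

Theorems 4 and 5 leave some positions undecided. A core that protrudes only slightly from a plateau contains only plateaus of very high period, and the return map to the core can then have strongly contracting branches. We show that, for large $c$, an orbit uses such a branch at most once.

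**Theorem 7.** *There is $C_0=C_0(\gamma,\bar\gamma,\kappa)$ such that, if $C_0w^2\le\varepsilon\le\kappa w$, the following holds for every $\theta$.*

**(a)** *If $\bar J$ is a proper subset of a plateau, then $f$ is locked.*

**(b)** *Otherwise $f$ is chaotic.*

*In particular, the chaotic positions have measure exactly $1-\varepsilon-\Lambda(w,\varepsilon)$.*

*Proof.* For large $c$ we have $s_0>1+1/c$, so (a) follows from Theorem 4.

In case (b), $\bar J$ contains a plateau by Proposition 2(d). Choose one, $P=P_{m/n}$, of least period. By Theorem 5 we may assume $s\lambda^{n-2}\le1$. The reflection $x\mapsto1-x$ preserves the form (1) and the constants $\gamma,\bar\gamma$, and it exchanges $P_{m/n}$ with $P_{1-m/n}$. So we may also assume $n_1\ge n_2$. Then $n_1\ge2$ and
$$
\lambda^{n_1}\le\lambda^{n/2}\le s_0^{-1/2}<1. \tag{6}
$$

*Step 1: the position of the core.* By minimality of $n$, the interval $\bar J$ does not contain the plateau of either parent. If $n_2\ge2$, Proposition 2 and (6) give
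$$
\varepsilon\le\ell_{n_1}+\frac{\ell_{n_2}\lambda^{n_1}}{1-\lambda^{n_1}}+\ell_{n_2}=O(w/n_2).
$$
Hence $wn_2=O(1/c)$. By (H) this is also true when $n_2=1$. Thus
$$
a:=\lambda^{n_2}=1-O(1/c).
$$
Let $Z=[l,y_m]$ be the part of $\bar J$ up to the right end of $P$. It is covered by the plateau of the left parent, by $P$, and by the interval between them. For large $c$, therefore,
$$
|Z|\le\frac{\ell_{n_1}}{1-\lambda^n}+\ell_n=\ell_n\Big(\frac1{a(1-\lambda^{n_1})}+1\Big)=O(\ell_n).
$$

*Step 2: returns that start in $Z$.* Let $R$ be the first return map to $J$. A return with $j$ intermediate points outside $J$ has $|R'|\ge s\lambda^j$.

Take $x\in Z$ and let $f(x)\in D_k$. Since $y_{n-1}=\lambda y_{m-1}+w$ and $f(l)=\lambda l+w$,
$$
y_{n-1}-f(x)\le(\lambda+S)|Z|=O(S\ell_n).
$$
Put $j=\lfloor k/n_2\rfloor$. By Proposition 3(b), the $j$ rightmost floors have heights $in_2-1<k$, for $1\le i\le j$. They therefore all lie to the right of $f(x)$. Adding their lengths gives
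$$
\sum_{i=0}^{j-1}a^{-i}\le\sum_{i=1}^j\lambda^{1-in_2}=O(S).
$$
Multiplying by $a^{-1}-1=O(1/c)$, we obtain $a^{-j}\le1+O(S/c)$. Since $S/s=O(1)$,
$$
s\lambda^{k+n_2}\ge sa^{j+2}\ge\frac{a^2}{1/s_0+O(1/c)}\ge\sqrt{s_0}, \tag{7}
$$
provided $C_0$ is large. The orbit of $f(x)$ meets $J$ within $k$ steps. Hence $|R'|\ge\sqrt{s_0}$ on $Z$.

*Step 3: returns that end outside $Z$.* Suppose that a return ends to the right of $P$, in the floor $D_h$. Then $n_2\ge2$, and $\bar J$ contains all the floors between $P$ and $D_h$. By Proposition 3(c), these include every floor whose height exceeds $h$ and is congruent to $n$ modulo $n_2$. A descending orbit cannot pass such a floor without meeting $J$. This has two consequences.

1. The return in question has fewer than $n_2$ intermediate points. So it has $|R'|\ge sa\ge\sqrt{s_0}$ for large $C_0$.
2. Every return has fewer than $h+n_2$ intermediate points. Indeed, from a height at least $h+n_2$ one of those floors is reached in fewer than $n_2$ steps. From a smaller height, $P$ is reached in fewer than $h+n_2$ steps, unless $J$ is met earlier.

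*Step 4: conclusion.* Suppose that some $x\in Z$ returns outside $Z$, with $f(x)\in D_k$ and $R(x)\in D_h$. Then $h\le k$. By consequence 2 and (7), every return satisfies $|R'|\ge s\lambda^{k+n_2}\ge\sqrt{s_0}$.

Otherwise $R(Z)\subset Z$. Each orbit then makes at most one return from $J\setminus Z$ into $Z$. All its other returns satisfy $|R'|\ge\sqrt{s_0}$, by Step 2 and consequence 1.

In both cases the return times are at most $n-1$, and $|f'|\ge\lambda$ everywhere. So $|(f^k)'|$ grows exponentially in $k$, uniformly on $T$. ∎

## 6. Examples

Theorems 4 and 5 do not require $w$ to be small. We apply them to the data of [1, Section 9.1]:
$$
w=0.15,\qquad B=2000,\qquad q_{\min}=500,\qquad q_{\max}=1500,\qquad \alpha=\beta=1 .
$$
In packets, the core is
$$
\Big(500+\frac{1000A_1^2}{(A_2+2000)^2},\ 500+\frac{1000A_1^2}{A_2^2}\Big),
$$
and $s=w\nu A_2^3/(2A_1^2)-\lambda$. Three of the plateaus, in packets and rounded, are
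$$
P_{2/7}=[485.55,\,514.94],\qquad P_{3/10}=[522.14,\,537.41],\qquad P_{1/3}=[561.71,\,660.84].
$$

**Example 8.** Let $A_2=3852$, as in [1, Figure 3]. For $0<A_1\le470$ the core lies in $P_{2/7}$ and $s\lambda^5>8$. So a 7-cycle attracts almost every orbit. This is the cycle reported at the left end of that figure.

For $746\le A_1\le870$ the core contains $P_{3/10}$ and $s\lambda^8>1.3$. So the dynamics is chaotic for every load in this interval.

**Example 9.** Let $A_1=2265.8$, as in [1, Figure 4]. For $5650\le A_2\le7120$ the core lies in $P_{1/3}$ and $s\lambda>1.5$. So a 3-cycle attracts almost every orbit. This agrees with the cycle reported in the right half of that diagram, whose range is $4000\le A_2\le7000$.

## 7. Abundance of chaos

### 7.1 Stable cycles through the core

For very narrow cores a third behavior appears. The contraction accumulated outside the core can outweigh the expansion inside it.

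**Proposition 10.** *Assume (H). Let $P=P_{m/n}$ have parents with $n_1,n_2\ge2$, and put*
$$
\bar n=\max\{n_1,n_2\},\qquad \eta=c\lambda^{2-\bar n},\qquad \zeta=S\lambda^{n-2}.
$$
*Suppose that $\eta<\gamma/2$. Then $f$ is periodic for all positions with $P\subset\bar J$, except for a set of measure $O(\varepsilon(\eta+\sqrt\zeta))$. The attracting cycle visits the core once per period.*

*Proof.* The positions in question have measure at most $\varepsilon$, so we may assume $\zeta<1$.

The floors adjacent to $P$ are $D_{n_2}$ and $D_{n_1}$. Both have length at least $w^2\lambda^{\bar n-2}=\varepsilon/\eta$. Hence $J\setminus P$ lies in these two floors, and it occupies at most a fraction $\eta$ at one end of each. In particular, a return to $J$ that ends outside $P$ has at most
$$
n-2-\min\{n_1,n_2\}=\bar n-2
$$
intermediate points.

We first show that almost every orbit visits $P$. Let $X$ be the set of points of $J$ whose orbits never do. On the part of $X$ with return time $k+1$, the return map is injective by Proposition 1. It expands by at least $s\lambda^k$ and takes values in $X$. By (2),
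$$
|X|\le|X|\sum_{k=0}^{\bar n-2}\frac1{s\lambda^k}\le\frac{\lambda^{2-\bar n}}{ws}|X|\le\frac{2\eta}\gamma|X|.
$$
So $|X|=0$. Since almost every orbit meets $J$, almost every orbit visits $P$.

Now consider $v=f(y_m)\in H$. Call this value *good* if it lies in a floor $D_k$ with $S\lambda^k<\sqrt\zeta$, at distance greater than $(\eta+\sqrt\zeta)|D_k|$ from both endpoints. Observe that
$$
|f(P)|\le S\ell_n=S\lambda^k|D_k|.
$$
For a good value, $f(P)$ therefore lies in $D_k$ at relative distance greater than $\eta$ from both endpoints. It descends to $P$ without meeting $J$ on the way. Hence $f^{k+1}$ maps $P$ into its interior, with Lipschitz constant at most $S\lambda^k<1$. The resulting cycle attracts $P$, and thus almost every orbit.

The set of values that are not good does not depend on $\theta$. The floors with $S\lambda^k\ge\sqrt\zeta$ have total length at most
$$
\frac{S\ell_n}{w\sqrt\zeta}=\frac{w\sqrt\zeta}{1-\lambda^n}=O(w\sqrt\zeta),
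$$
because $\lambda^n<1/S\le1/s_0$. The excluded parts of the other floors have total length at most $2w(\eta+\sqrt\zeta)$. Finally, (1) gives $dv/d\theta\ge\gamma w/\varepsilon$, and the estimate follows. ∎

### 7.2 The asymptotic law

For $c>0$ define
$$
\Phi(c)=\frac6{\pi^2}\int_0^\infty t\,\min\Big\{c,\frac1{e^t-1}\Big\}\,dt .
$$
This function increases from $0$ to $1$. Splitting the integral at $t_0=\log(1+1/c)$, and using $\int_0^{t_0}t(e^t-1)^{-1}dt=\operatorname{Li}_2(1-e^{-t_0})$, gives
$$
\Phi(c)=1-\frac6{\pi^2}\operatorname{Li}_2\Big(\frac1{1+c}\Big)+\frac{3c}{\pi^2}\log^2\Big(1+\frac1c\Big).
$$
The same splitting shows that
$$
\Phi(c)=\frac{3c}{\pi^2}\log^2\frac1c+O\Big(c\log\frac1c\Big)\qquad(c\to0). \tag{8}
$$

Let $\mu_-$ be the inner measure of the set of chaotic positions, and $\mu_+$ the outer measure of the set of positions that are not periodic. Then $\mu_-\le\mu_+$. Estimating both makes the next result valid for any notion of observable chaos between these two.

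**Theorem 11.** *Fix the profile $g$ and $0<\kappa<\gamma/2$. As $w\to0$,*
$$
\mu_\pm=(1+o(1))\Big[\Phi(c)-\frac{3c}{\pi^2}\Big(\log^+\frac wc\Big)^2\Big],\qquad c=\frac\varepsilon{w^2},
$$
*uniformly for $e^{-1/w}\le\varepsilon\le\kappa w$.*

*Proof.* It suffices to consider sequences along which $w\to0$ and $c$ has a limit in $[0,\infty]$. By (2), $s>1+1/c$ for small $w$. So $f$ is locked whenever $\bar J$ is a proper subset of a plateau. Let $n_*$ be the largest integer with $s\lambda^{n_*-2}>1$.

By a *gap of order $Q$* we mean the interval between two consecutive plateaus of period at most $Q$. If their periods are $n_1,n_2$, the gap contains the plateau of their mediant, which has period $n_1+n_2\le2Q$. We use the following observation.

> (∗) Outside a set of positions of measure at most $2G(Q)$, both endpoints of $J$ lie in plateaus of period at most $Q$. Then either $\bar J$ lies in one plateau, or $\bar J$ contains a gap of order $Q$.

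*Case 1: $c\to\infty$.* Only periods $n\le2w/\varepsilon$ contribute to (4), and each contributes at most $2w$. So $\Lambda\le4/c$. Theorem 7 gives $\mu_\pm\to1$, as required.

*Case 2: $c\to c_0\in(0,\infty)$.* Here $s$ is of order $1/w$. Take $Q=\lfloor n_*/2\rfloor$. Then $\lambda^Q=O(s^{-1/2})$ and $wQ=O(\log s)$, so $G(Q)\to0$. By (∗) and Theorem 5,
$$
\mu_\pm=1-\Lambda+o(1).
$$
Since $\sum_{n\le x}\phi(n)\sim3x^2/\pi^2$, the measures $w^2\sum_n\phi(n)\delta_{wn}$ converge on compact sets to $(6/\pi^2)\,t\,dt$. Moreover, $\ell_n/w^2-(e^{wn}-1)^{-1}\to0$ uniformly for $wn$ in compact subsets of $(0,\infty)$. The terms of (4) with $wn\le\delta$ add up to at most $2\delta$, and those with $wn>2/c$ vanish. Therefore
$$
\Lambda\to\frac6{\pi^2}\int_0^\infty t\Big(\frac1{e^t-1}-c_0\Big)^+dt=1-\Phi(c_0).
$$

*Case 3: $c\to0$.* Put $L=\log(1/c)$, $W=\log(1/w)$ and $\omega=-\log\lambda\sim w$. Let $Q$ be the largest integer with $c\lambda^{2-Q}<\gamma/2$. By (2) and Proposition 2(c),
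$$
\omega Q=L+O(1),\qquad \omega n_*=L+W+O(1),\qquad G(Q)=O(cL). \tag{9}
$$
Every plateau of period at most $Q$ is longer than $\varepsilon$.

For each gap of order $Q$, let $P$ be its mediant plateau, of period $n=n_1+n_2$, and let $\Sigma_P=\{\theta:P\subset\bar J\}$. The sets $\Sigma_P$ are disjoint and have lengths $(\varepsilon-\ell_n)^+$. Let $\mathcal M$ be the number of gaps with $n\le n_*$. For these gaps every position in $\Sigma_P$ is chaotic, by Theorem 5. The mediant plateaus have total length at most $G(Q)$, so
$$
\mu_-\ge\varepsilon\mathcal M-G(Q).
$$

To the gaps with $n>n_*$ we apply Proposition 10. For them,
$$
\eta<\frac\gamma2\lambda^{Q-\bar n},\qquad \zeta=O(\lambda^{n-n_*}).
$$
A gap is determined by the ordered pair $(n_1,n_2)$. So at most $2Q$ gaps have a given value of $\bar n$, and at most $Q$ have a given value of $n$. Summing two geometric series shows that the exceptional positions have total measure $O(\varepsilon Q/w)=O(cL)$. Together with (∗), this gives $\mu_+\le\varepsilon\mathcal M+O(cL)$. Hence
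$$
\mu_\pm=\varepsilon\mathcal M+O(cL). \tag{10}
$$

It remains to count. Pairs of consecutive Farey fractions of order $Q$ correspond bijectively to coprime pairs with $n_1,n_2\le Q<n_1+n_2$. All but the two extreme pairs give gaps. Adding the condition $n_1+n_2\le n_*$ defines a convex polygon in $[0,Q]^2$. By (9), $n_*>Q$ for small $w$, so its area is
$$
\tfrac12\Big[Q^2-\big((2Q-n_*)^+\big)^2\Big].
$$
By Möbius inversion, $\mathcal M$ equals $6/\pi^2$ times this area, with error $O(Q\log Q)$. The hypothesis $\varepsilon\ge e^{-1/w}$ gives $L\le1/w$, and hence $\varepsilon Q\log Q=O(cL)$. From (9) and (10),
$$
\mu_\pm=\frac{3c}{\pi^2}\,\frac{w^2}{\omega^2}\Big[L^2-\big((L-W)^+\big)^2\Big]+O(cL).
$$
The bracket is at least $L\min\{L,W\}$, so the error term is negligible. Since $L-W=\log(w/c)$, comparison with (8) completes the proof. ∎

**Corollary 12.** *Fix $g$, let $\varepsilon=w^p$ with $p>1$, and let $w\to0$.*

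**(a)** *If $p<2$, the proportion of chaotic positions tends to $1$.*

**(b)** *If $p=2$, it tends to $\frac12+\frac{6\log^22}{\pi^2}=0.792\ldots$*

**(c)** *If $p>2$, the proportion of locked positions tends to $1$. Among the remaining positions, the proportion of chaotic ones tends to $1$ for $p\le3$, and to $1-\big(\frac{p-3}{p-2}\big)^2$ for $p>3$.*

*Proof.* Parts (a) and (b) follow from Theorem 11 and $\operatorname{Li}_2(\tfrac12)=\frac{\pi^2}{12}-\frac12\log^22$. For (c), count all the gaps in Case 3 above. By (∗) and Theorem 4, the positions that are not locked have measure $(1+o(1))\,3cL^2/\pi^2$. Now use Theorem 11 with $L=(p-2)W$. ∎

## 8. Dependence on the load

So far the network was fixed and the control parameters varied. The core also becomes narrow when the thresholds are fixed and the bandwidth-delay product $A_2$ grows. In that limit the load moves the core across the buffer, and the same function $\Phi$ appears.

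**Theorem 13.** *Fix $\alpha,\beta>0$ and $0\le q_{\min}<q_{\max}\le B$. Let $w\to0$ and $A_2\to\infty$ with $\nu w^2A_2\to\tau\in(0,\infty)$. Write $u=A_1/A_2$ and*
$$
c(u)=\frac{2u^2}{\tau\,I_{\alpha,\beta}'\big(I_{\alpha,\beta}^{-1}(u^2)\big)} .
$$
*For every compact interval $U\subset(0,1)$, the measures of the chaotic and of the locked loads $u\in U$ tend respectively to*
$$
\int_U\Phi(c(u))\,du\qquad\text{and}\qquad\int_U\big(1-\Phi(c(u))\big)\,du .
$$

*Proof.* The right endpoint of the core is the fixed diffeomorphism
$$
r(u)=\frac1B\Big(q_{\min}+\frac1\nu I_{\alpha,\beta}^{-1}(u^2)\Big),
$$
and the left endpoint is $l(u)=r\big(uA_2/(A_2+B)\big)$. Both are uniformly bi-Lipschitz on $U$, and $\varepsilon(u)/w^2\to c(u)$ uniformly.

The interval $[z_l,z_r]$ has length $O(1/A_2)$ and stays in a compact subset of $(0,1)$. Hence $\gamma,\bar\gamma\to1$, and $s$ is uniformly of order $1/w$. Choose $Q$ as in Case 2 of Theorem 11, using the least value of $s$ on $U$. The loads for which $l(u)$ or $r(u)$ misses the plateaus of period at most $Q$ have measure $o(1)$. All other loads are locked or chaotic, by Theorems 4 and 5.

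It remains to measure the locked loads. By (5), the locked values of $r$ in $P_{m/n}$ have measure
$$
w^2\Big(\frac1{e^{wn}-1}-c\big(r^{-1}(m/n)\big)\Big)^++o(w^2),
$$
uniformly for $wn$ in compact subsets of $(0,\infty)$. Small and large values of $wn$ are handled as in Case 2. The at most two plateaus containing an endpoint of $r(U)$ are negligible.

The points $(wm,wn)$ with $m,n$ coprime, each with mass $w^2$, equidistribute with density $6/\pi^2$. In the coordinates $\rho=m/n$ and $t=wn$, the area element is $t\,d\rho\,dt$. Integrating in $t$ shows that the locked values of $r$ have weak limiting density $1-\Phi(c(r^{-1}(\rho)))$. Changing variables back to $u$ proves the theorem. ∎

For the original RED law, $c(u)=2u^2/\tau$. In general, $\alpha$ and $\beta$ affect the limiting proportion of chaos only through the width of the core.

## 9. Conclusion and outlook

For small averaging weights, the continuous TCP-RED model has three characteristic scales for the width of the core. The fixed point loses stability at $\varepsilon$ of order $w$. Chaos is prevalent from $\varepsilon=\kappa w$ down to the scale $w^2$, where it gives way to mode locking according to the law $\Phi$. Below $w^3$, stable cycles through the core take over part of the remaining positions. These scales are the same for all beta drop laws.

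For queue management, the disappearance of chaos under a very steep drop law should not be read as recovered stability. In a locked state the average queue varies by less than $wB$, while the buffer itself is either full or empty at every step.

We have not treated the case $A_1\ge A_2$, nor the transition range $s\le1\le S$. The constant $C_0$ in Theorem 7 has not been optimized. It would be interesting to find the exact value of $\varepsilon/w^2$ at which the first periodic windows through the core open.
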